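# Universality and Undecidability of Stochastically Consistent Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of rationality helps in designing multiagent systems only if we can tell what the agents it admits might do together. For external regret, the answer is the polytope of coarse correlated equilibria. Loftin, Çelikok and Oliehoek proposed a milder requirement, *stochastic consistency*, under which an agent need only match the payoff of fictitious play. We ask which equilibrium concept corresponds to this requirement, and show that it is universal: every effectively closed set can be read off from the low-payoff outcomes of some fully cooperative game. We prove a converse for a class of games containing these. We then show that, for games of a fixed size, no algorithm can tell whether all stochastically consistent agents cooperate almost perfectly or some pair earns almost nothing.

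## 1 Introduction

An agent that must cooperate with unfamiliar partners needs some assumption about how they learn. The social intelligence model of Loftin, Çelikok and Oliehoek [1] offers two. An *adversarially* consistent agent does nearly as well as the best fixed action in hindsight. A *stochastically* consistent agent does nearly as well as fictitious play would have done against the same partner actions. The second assumption is meant to be more realistic, and both can be combined with efficient self-play. The long-run predictions of the first are the coarse correlated equilibria, which can be found by linear programming. To our knowledge, those of the second have not been studied.

We show that they are as complicated as arbitrary computations. Section 3 defines the set of outcomes that stochastically consistent agents can reach. Our main result (Section 4) is that this set can encode any effectively closed set, such as a Cantor set. Consequently, the worst payoff of such agents in fully cooperative games of a fixed size cannot be approximated with any error below 1/2 by an algorithm. Nor can it be approximated by a semialgebraic formula, even one that may fail on a null set of games. In the games we construct, two fictitious players act optimally from the second stage on, and every coarse correlated equilibrium is optimal. The complexity comes entirely from using fictitious play as a *benchmark*.

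## 2 Preliminaries

We use the setting of [1] with a single type. Two players repeat a known $N\times N$ game for $T$ stages. At stage $t$, player $i$ chooses $a^i_t$, observes $a^{-i}_t$, and receives $G_i(a^i_t,a^{-i}_t)\in[0,1]$. An *agent* specifies a behavioral strategy for each of the two roles. For a history $h$, let $\mu(h)$ be its empirical distribution of joint actions. A game is *fully cooperative* if the players always receive the same payoff.

Let $\Delta(d)$ be the probability simplex in $\mathbb R^d$. A set $X\subseteq\Delta(d)$ is *effectively closed* if some program lists rational open balls whose removal from $\Delta(d)$ leaves $X$. We write $X_p$ for the set defined by program number $p$. It is undecidable whether $X_p$ is empty, since a program can wait for a Turing machine to halt and then list a ball covering $\Delta(d)$.

## 3 Consistency and Outcomes

### 3.1 Consistent Agents

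The *score* of player $i$'s action $a$ at stage $t$ is $\sum_{t'<t}G_i(a,a^{-i}_{t'})$. The *leaders* are the actions of highest score, and fictitious play uses the uniform distribution $\phi^i_t$ over them. The external and stochastic regrets are

$$R_i^{\rm ext}(h)=\max_a\sum_{t}\big[G_i(a,a_t^{-i})-G_i(a^i_t,a_t^{-i})\big],$$

$$R_i^{\rm sto}(h)=\sum_{t}\big[G_i(\phi^i_t,a_t^{-i})-G_i(a^i_t,a_t^{-i})\big].$$

**Definition 1 ([1]).** An agent is *$(\delta,\epsilon,T)$-stochastically consistent* if, in either role and against every partner, its stochastic regret after $T$ stages is at most $\epsilon T$ with probability at least $1-\delta$. *Adversarial* consistency uses external regret instead.

Since $R_i^{\rm sto}\le R_i^{\rm ext}$ [1], stochastic consistency is the weaker requirement. In a fully cooperative game, the other definitions of [1] read as follows. Two agents are *$(\delta,\epsilon,T)$-compatible* if, with probability at least $1-\delta$, their average payoff is within $\epsilon$ of the largest payoff in the game. An agent is *socially intelligent* if it is consistent and compatible with itself.

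### 3.2 Reachable Outcomes

**Definition 2.** A distribution $\mu$ over joint actions is a *stochastic outcome* if there are $\delta_k,\epsilon_k\to0$, $T_k\to\infty$, and pairs of $(\delta_k,\epsilon_k,T_k)$-stochastically consistent agents whose empirical play converges to $\mu$ in probability. We denote the set of stochastic outcomes by $\mathcal S(G)$. For fully cooperative $G$, we let $w(G)$ be the infimum of their payoffs.

*Adversarial outcomes* are defined in the same way, and are the coarse correlated equilibria [3, 4]. The two sets differ in the following fully cooperative game, whose payoffs should be divided by 8.

| | $A$ | $B$ | $a$ | $b$ |
|---|---|---|---|---|
| $A$ | 8 | 8 | 5 | 1 |
| $B$ | 8 | 8 | 1 | 5 |
| $a$ | 5 | 1 | 2 | 0 |
| $b$ | 1 | 5 | 0 | 2 |

Every adversarial outcome pays 8. If both players alternate $a,b,a,b,\dots$, however, fictitious play earns $2,1,3,1,3,\dots$ against this sequence. The players earn only 2 per stage, and yet never have positive stochastic regret.

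Call a history of length $T$ *$\epsilon$-admissible* if $T\ge1/\epsilon$ and both stochastic regrets are at most $\epsilon T$ on every prefix. The following lemma (Appendix A) lets us work with histories.

**Lemma 1.** *We have $\mu\in\mathcal S(G)$ if and only if $\mu=\lim\mu(h_k)$ for some $\epsilon_k$-admissible histories $h_k$ with $\epsilon_k\to0$.*

The "if" direction uses a *scripted agent*, a variant of the fallback agent of [1]. It follows a given history until that history ends or the partner departs from it, and then uses fictitious play.

## 4 Universal Games

In the example, the players can use dominated actions at no cost in regret because fictitious play keeps guessing wrong. We will make this depend on linear inequalities in the past action counts, and use those inequalities to run a program. Throughout, $\gamma\in(0,1/4)$ is rational.

### 4.1 Guarded Programs

A *guarded program* has a finite set $B$ of instructions. Each $b\in B$ has a finite family $\Gamma_b$ of *guards*, which are rational linear forms $\ell(n)=\sum_{b'}\ell_{b'}n_{b'}$ on $\mathbb R^B$. Let $\Gamma$ be the disjoint union of these families, and let $L=\max_{\ell\in\Gamma}\|\ell\|_1$.

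A sequence of instructions is a *$\zeta$-run* if, whenever $b$ is executed, the vector $n$ counting earlier executions satisfies $\ell(n)\ge-\zeta$ for all $\ell\in\Gamma_b$.

**Lemma 2.** *From $d$, $p$ and $\gamma$ one can compute a guarded program, with distinguished instructions $1,\dots,d$ and $\omega$, that has the following properties.*

1. *Let $n^k$ be the count vectors of $o(T_k)$-runs of length at most $T_k$, where $T_k\to\infty$. If $n^k/T_k\to\nu$ and $\nu_\omega>0$, then $(\nu_1,\dots,\nu_d)$ is a positive multiple of a point of $X_p$.*
2. *For every $x\in X_p$ there is a probability vector $\nu$ such that $(\nu_1,\dots,\nu_d)$ is a positive multiple of $x$, $\nu_\omega\ge1-\gamma/2$, and for every $T$ some $L$-run has count vector $\lfloor T\nu\rfloor$.*

*The numbers of instructions and guards depend only on $d$. For fixed $d$ and $\gamma$, the guard coefficients are affine functions of $2^p$.*

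The program (Appendix B) checks that $x\in X_p$ by an infinite computation whose steps shrink geometrically. Only when this computation is complete may $\omega$ be executed.

### 4.2 Games That Enforce Guards

We turn this program into a symmetric game with two sorts of actions.

* The *moves* are $(b,\sigma)$ for $b\in B$ and $\sigma=\pm1$, together with $*$ and $\dagger$. The *kind* of $(b,\sigma)$ is $b$, while $*$ and $\dagger$ each have their own kind.
* The *monitors* are the pairs $r=(s,\tau)$ with $s\in\{\pm1\}^B$ and $\tau\subseteq\Gamma$.

A monitor guesses the sign of each kind of move, and claims that the guards in $\tau$ are violated. Let $c(\tau,b)=1$ if $\tau$ meets $\Gamma_b$, and $c(\tau,b)=0$ otherwise. Set

$$\Lambda=2L+|B|+2,\qquad K=2+|B|+\Lambda|\Gamma|,\qquad D(\tau,b)=K-c(\tau,b)-\sum_{\ell\in\tau}\ell_b\ \ge1 .$$

The bonus of a monitor against a move is

$$g(r,(b,\sigma))=c(\tau,b)+(1+s_b\sigma)D(\tau,b),$$

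$$g(r,*)=K+\tfrac14\sum_b s_b-\Lambda|\tau|,\qquad g(r,\dagger)=K'-\sum_{m\ne\dagger}g(r,m),$$

where $K'$ is the least number making every $g(r,\dagger)\ge1$. The bonus is zero exactly when the move is $(b,-s_b)$ for some $b$ with $\tau\cap\Gamma_b=\emptyset$. Otherwise it is at least 1.

Let $M=\max g\ge2$ and $H=(2M+2)/\gamma$. Put $f(m)=1$ for moves of kind $\omega$, and $f(m)=H-2M-1$ for all other moves. Define a symmetric matrix $U$ by:

| Actions played | Entry of $U$ |
|---|---|
| two monitors | $H$ |
| monitor $r$ and move $m$ | $f(m)+g(r,m)$ |
| moves $m,m'$ of the same kind | $f(m)$ |
| moves of different kinds | $0$ |

Our game $G_p$ pays $U/H$ to both players. More generally, a matrix $U'$ with entries in $[0,H]$ will stand for the fully cooperative game $U'/H$.

Let $\bar r$ be the uniform mixture of the monitors with $\tau=\emptyset$. Since $g(\bar r,m)\ge1$ and $f+g\le H-M-1$,

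$$U(\bar r,a)\ge U(m,a)+1\quad\text{for every move } m \text{ and action } a. \tag{1}$$

Thus all moves are strictly dominated. The next two lemmas (Appendix C) say that low-regret histories correspond to runs, even after the payoffs are perturbed.

**Lemma 3.** *Let $\|U'-U\|_\infty\le\eta\le1/4$. Consider a history of length $T$ whose final stochastic regrets under $U'$ are at most $R\ge0$. For some $\zeta=O(1+R+\eta T)$, with a constant depending only on $U$:*

1. *After deleting at most $\zeta$ stages, each remaining stage has two monitors, or two moves of the same kind in $B$.*
2. *The kinds played in the latter stages form a $\zeta$-run.*
3. *For each $b$, player 2's counts of $(b,+1)$ and $(b,-1)$ differ by at most $\zeta$.*

Let $U_\eta$ be $U$ with $(4H+2)\eta$ added wherever two moves of the same kind meet.

**Lemma 4.** *Let $0\le\eta<1/(4H+4)$ and $\|U'-U_\eta\|_\infty\le\eta$. If $\eta>0$, assume that the entries of $U'$ are linearly independent over $\mathbb Q$. For every $L$-run there is a history, of some length $T$, in which both players play moves of those kinds in order, interspersed with at most $2\eta T+3$ stages $(*,*)$. Both stochastic regrets under $U'$ are at most 6 on every prefix. If $\eta=0$, the stages $(*,*)$ are exactly the first two.*

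### 4.3 The Shape of the Outcome Set

Order the actions so that $(1,+1),\dots,(d,+1)$ come first. The *signature* of an outcome is player 2's distribution conditional on playing one of the first $d$ actions, when that event has positive probability.

Call a game *resettable* if each player has a fully mixed strategy that makes the partner indifferent among all actions that are not strictly dominated. For example, every game with a fully mixed Nash equilibrium is resettable.

**Theorem 1.** *For every $d$ there is an $N$ such that, from $p$ and $\gamma$, one can compute a symmetric, fully cooperative, resettable $N\times N$ game $G_p$ with rational payoffs in which:*

1. *Every adversarial outcome has payoff 1, and two fictitious players earn 1 at every stage after the first.*
2. *Every stochastic outcome with payoff below $1-\gamma$ has a signature, which lies in $X_p$.*
3. *Every point of $X_p$ is the signature of a stochastic outcome with payoff at most $\gamma$.*

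*Proof.* By the choice of $g(r,\dagger)$, all monitors earn the same against the uniform strategy. So $G_p$ is resettable.

By (1), all leaders after the first stage are monitors. Next, add the two players' one-stage regrets against $\bar r$, in the units of $U$. The sum is 0 for two monitors, at least $-M+(M+1)=1$ for a monitor and a move, and at least 2 for two moves. Adversarial outcomes are therefore supported on pairs of monitors. This proves part 1.

For part 2, apply Lemma 3 with $\eta=0$ to the histories given by Lemma 1. Pass to a subsequence along which the run counts, divided by the history lengths, converge to some $\nu$. Every undeleted stage pays at least $1-\gamma$ unless it has kind $\omega$, so $\nu_\omega>0$. Player 2 plays $(j,+1)$ with limiting frequency $\nu_j/2$. Lemma 2 now places the signature in $X_p$.

For part 3, apply Lemma 4 with $\eta=0$ to the runs in part 2 of Lemma 2. By Lemma 1, any limit point of their empirical distributions is a stochastic outcome. Its signature is $x$, since the signs are balanced by Lemma 3. Its payoff is at most $\gamma/2+1/H\le2\gamma/3$. ∎

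Taking $X_p$ to be a Cantor set gives a finite game whose low-payoff outcomes have uncountably many connected components.

For the converse, we need to shorten histories. This is done in Appendix D.

**Lemma 5.** *Let $G$ be resettable with rational payoffs. One can compute a constant $C$, and for each rational $\epsilon\in(0,1/4)$ a bound $T^*(\epsilon)$, with the following property. For every $\epsilon$-admissible history $h$ there is a $C\epsilon$-admissible history $h'$ of length at most $T^*(\epsilon)$ with $\|\mu(h)-\mu(h')\|_1\le C\epsilon$.*

**Theorem 2.** *If $G$ is resettable with rational payoffs, then $\mathcal S(G)$ is effectively closed.*

*Proof.* For each $\epsilon$, compute the finite set $F_\epsilon$ of empirical distributions of $C\epsilon$-admissible histories of length at most $T^*(\epsilon)$. List every rational open ball at distance more than $C\epsilon$ from $F_\epsilon$. By Lemmas 1 and 5, these balls miss $\mathcal S(G)$. If $\mu\notin\mathcal S(G)$, Lemma 1 shows that its distance from $F_\epsilon$ stays bounded away from zero as $\epsilon\to0$. Hence some listed ball contains $\mu$. ∎

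Effective closedness is preserved by intersection with rational closed half-spaces and by computable continuous images of compact sets [16]. So, among rational resettable fully cooperative games in which all outcomes of payoff at most 1/2 have signatures, the sets of those signatures are *exactly* the effectively closed sets.

### 4.4 Consequences for Social Intelligence

We now take $d=1$, so that $N$ is an absolute constant and $X_p$ is either empty or a single point.

**Theorem 3.** *For every $\gamma$, no algorithm can decide which of the following holds for a rational, fully cooperative $N\times N$ game with largest payoff 1, given that one of them does.*

1. *$w(G)\ge1-2\gamma$. Moreover, for some $\epsilon_0>0$, all $\delta>0$ and all $T\ge1/\epsilon_0$, any two $(\delta,\epsilon_0,T)$-stochastically consistent agents are $(2\delta,2\gamma,T)$-compatible.*
2. *$w(G)\le\gamma$. Moreover, for all $\delta,\epsilon>0$ and all large $T$, there are two agents, each stochastically $(\delta,\epsilon,T)$-socially intelligent, whose average payoff together is at most $\gamma$.*

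*Proof.* Suppose $X_p$ is empty. We claim that for some $\epsilon_0>0$:

> (2) In every fully cooperative game within $\epsilon_0$ of $G_p$, every history of length $T\ge1/\epsilon_0$ with both stochastic regrets at most $\epsilon_0T$ has average payoff at least $1-2\gamma$.

Otherwise, take counterexamples with $\epsilon_0\to0$. Lemma 3 turns them into $o(T)$-runs in which $\omega$ occurs at least $(\gamma-o(1))T$ times. This contradicts Lemma 2. Statement (2) gives case 1.

Suppose $X_p$ is nonempty. Theorem 1 gives $w(G_p)\le\gamma$. Use Lemma 4 to build a script from the run with counts $\lfloor(T-2)\nu\rfloor$. Let $\pi$ be scripted as player 1 and use fictitious play as player 2, and let $\pi'$ do the reverse. Both are consistent for large $T$, by Appendix A.

When either agent meets itself, the fictitious player leaves the script by stage 2, and both players use monitors from stage 3 on. So each agent is socially intelligent. With $\pi$ as player 1 and $\pi'$ as player 2, they follow the script and earn at most $2\gamma/3+o(1)$. This is case 2.

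An algorithm separating the cases would therefore decide whether $X_p$ is empty. ∎

The games $G_p$ contain many exact ties, but the difficulty is not confined to a null set of games. A function is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities. The worst adversarial payoff is semialgebraic, since it is the value of a linear program.

**Theorem 4.** *For any $\theta<1/2$, no semialgebraic function $\varphi$ satisfies $|\varphi(G)-w(G)|\le\theta$ for Lebesgue-almost every fully cooperative game $G\in[0,1]^{N\times N}$.*

*Proof.* We use three standard facts [15]. Closures, interiors and semialgebraic preimages of semialgebraic sets are semialgebraic. A semialgebraic set of positive measure has interior. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

Suppose $\varphi$ exists. Choose $2\gamma<1/2-\theta$, and let $Z$ be the closure of the interior of $\{\varphi<1/2\}$. If $X_p$ is empty, (2) gives $\varphi>1/2$ almost everywhere near $G_p$. Hence $G_p\notin Z$.

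If $X_p$ is nonempty, take a small $\eta>0$. Lemma 4 applies to almost every $U'$ within $\eta$ of $U_\eta$. Together with Lemmas 1 and 2, it gives
$$w(U'/H)\le\gamma/2+2\eta+2/H\le\gamma .$$
So $\{\varphi<1/2\}$ has positive measure in every neighborhood of $G_p$, and $G_p\in Z$.

The entries of $G_p$ are obtained from $2^p$ by a fixed sequence of arithmetic operations, absolute values and maxima. Thus $G_p=\Psi(2^p)$ for a semialgebraic curve $\Psi$. The set $\Psi^{-1}(Z)$ contains either all sufficiently large numbers or none. But $X_p$ is empty for infinitely many $p$ and nonempty for infinitely many, a contradiction. ∎

## 5 Discussion

The weaker notion of consistency can also help the players, and it is equally undecidable when it does. Extend $f$ by setting $f=H$ on monitors. Add $2(H-f(a^{-i}))$ to player $i$'s entry of $U$, and divide by $3H$. The added term depends only on the partner's action, so the outcome sets are unchanged. Every coarse correlated equilibrium now pays each player 1/3, while the best stochastic outcome pays each $(2-w(G_p))/3$. No algorithm can therefore tell whether stochastically consistent agents can nearly double their equilibrium payoffs.

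Theorems 1, 3 and 4 hold for any rule for breaking ties among leaders, because their proofs use only that $\phi^i_t$ is supported on the leaders. The results have two limits. The constant $N$ is very large, and we have not tried to reduce it. We also do not know whether Theorem 2 holds for games that are not resettable.

## 6 Related Work

Stochastic regret and the fallback construction come from [1]. The later model of [2] uses external regret. That fictitious play can perform poorly when its leader changes often is classical [5, 6]. Our sign-guessing monitors are built on this observation.

The closest result is that of Andrade, Frongillo and Piliouras [7], who show that replicator dynamics in matrix games are Turing complete. Their theorem concerns exact trajectories of one learning rule. Ours concerns all agents meeting a regret criterion, so it must withstand arbitrary behavior in $o(T)$ stages. Optimizing against fictitious play [8] or mean-based learners [9] over a finite horizon is NP-hard. The "alarm" actions of [9] test inequalities in action counts, as our monitors do. Datta [10] proved that Nash equilibria are universal for real algebraic varieties. Nash equilibrium sets are always semialgebraic, whereas $\mathcal S(G)$ need not be.

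Lemma 2 adapts ideas from hybrid systems. These are the simulation of machines by piecewise-constant derivatives [11], the compression of infinitely many steps into finite time [12], and the link between vanishing perturbations and non-halting [13].

## 7 Conclusions

Replacing the best fixed action by fictitious play as the benchmark for regret changes the associated equilibrium concept from a polytope to a set that can encode any effectively closed set. Socially intelligent agents remain easy to build, but whether two of them must cooperate becomes undecidable. It remains to find the smallest games in which this happens, and natural classes of games in which stochastic outcomes can be computed.

# Appendices

## A Proof of Lemma 1

Consider the scripted agent for an $\epsilon$-admissible history. Its regret when it leaves the script is at most $\epsilon T+1$. Later increments are martingale differences in $[-1,1]$. By the Azuma–Hoeffding inequality, its final regret is at most $\epsilon T+1+\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. Two such agents reproduce the script, which proves the "if" direction.

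Conversely, let a $(\delta,\epsilon,T)$-consistent agent face any partner. Modify the partner so that, once the agent's regret exceeds $\epsilon T+2\sqrt T$, it draws every further action from the empirical distribution of its own earlier actions. The agent's leaders are then best responses, so its regret is a submartingale from that point on. The regret subsequently falls by more than $2\sqrt T$ with probability at most $e^{-2}<1/2$.

The threshold is therefore crossed with probability at most $2\delta$, and the modification does not affect this probability. So the pairs in Definition 2 produce $(\epsilon_k+2/\sqrt{T_k})$-admissible histories with probability at least $1-4\delta_k$. Among these we can choose histories whose distributions tend to $\mu$. ∎

## B Proof of Lemma 2

**A linear machine.** Counter machines simulate Turing machines [14]. Fix one that starts with $p$ in its first counter and can read binary digits of $x_1,\dots,x_d$. It alternates between running program $p$ and reading a digit of each coordinate. It halts once the closed dyadic cube determined by the digits lies in a listed ball. For $x\in\Delta(d)$, and any choice of binary expansions, it runs forever exactly when $x\in X_p$.

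Represent its data by a nonnegative vector $z\in\mathbb R^J$. The coordinates are a unit $u$, a number $v_i=2^{c_i}u$ for each counter value $c_i$, and numbers $x_j,\alpha_j,\beta_j$ for each input. Initially $u=1$, $\alpha_j=0$ and $\beta_j=1$. The operations are:

* An increment doubles $v_i$, and a decrement halves it.
* The two branches of a zero test require $v_i\le u$ and $v_i\ge2u$.
* Reading digit 0 requires $x_j\le\alpha_j+\beta_j/2$. Reading digit 1 requires $x_j\ge\alpha_j+\beta_j/2$, and adds $\beta_j/2$ to $\alpha_j$. Both then halve $\beta_j$.

We obtain a finite directed graph with a start vertex $q_0$. Each edge $e$ has a test $C_ez\ge0$ and an update $z\mapsto A_ez$, where $A_e$ is nonnegative with positive diagonal. Subdivide each edge into three, using identity updates and trivial tests. The graph then has no loops, parallel edges or opposite edges.

The tests are homogeneous, so we may scale the updates to ensure $\|A_ez\|_1\le\|z\|_1/2$. The initial vector is $\sum_jx_j\iota_j$, where $\iota_j$ is the initial vector for the $j$th vertex of $\Delta(d)$. An infinite path passing all tests exists exactly when $x\in X_p$.

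**The program.** The instructions are $1,\dots,d$, the instruction $\omega$, and $(e,1),\dots,(e,J)$ for each edge $e$. Let $n_e\in\mathbb R^J$ collect the counts for $e$. Each vertex has a *store*

$$Z_q(n)=\mathbf 1[q=q_0]\sum_{j\le d}n_j\iota_j+\sum_{e\text{ into }q}A_en_e-\sum_{e\text{ out of }q}n_e .$$

With $\kappa=2(1+2\|\iota_1\|_1)/\gamma$, the guards express these conditions:

* For $j\le d$: the counts of all instructions other than $1,\dots,d$ are zero.
* For an instruction on an edge $e$ from $q$ to $q'$: $Z_q\ge0$, $C_eZ_q\ge0$, and all stores other than $Z_q,Z_{q'}$ are zero.
* For $\omega$: all stores are zero, and $n_\omega\le\kappa\sum_{j\le d}n_j$.

An instruction is *disabled* at $n$ if one of its guards is negative there. A *flow* is a continuous nondecreasing map $n:[0,1]\to\mathbb R^B$, with $n(0)=0$, such that $n_b$ is constant on every interval where $b$ is disabled.

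**Part 1.** Interpolate the count vectors along each run, extend them constantly up to time $T_k$, and divide both time and counts by $T_k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. If a guard of $b$ is negative at a point of the limit, then for large $k$ the runs cannot execute $b$ near that time. The limit is therefore a flow with $n(1)=\nu$.

In a flow, stores are nonnegative, because every instruction that lowers a coordinate is disabled while that coordinate is negative. Likewise $n_\omega\le\kappa\sum_jn_j$. Hence $(\nu_1,\dots,\nu_d)$ is a positive multiple of some $x\in\Delta(d)$.

Let $t_0$ be the last time at which all counts other than $n_1,\dots,n_d$ vanish. Those $d$ counts are constant after $t_0$. So at time $t_0$, the store $Z_{q_0}$ is a positive multiple of the initial vector for $x$, and all other stores are zero. Since $\nu_\omega>0$, all stores vanish at some $t^*>t_0$.

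Suppose that at a time $t\in[t_0,t^*)$ the only nonzero store is $Z_q=z$. Let $t'\le t^*$ be the next time at which $Z_q=0$. On $[t,t')$, all edges not incident to $q$ are disabled. The in-neighbors of $q$ start empty and receive nothing, so edges into $q$ are unused. Some edge out of $q$ must therefore be used.

For each edge $e$ out of $q$, let $t_e$ be the last time in $[t,t']$ at which $n_e=n_e(t)$. Choose the edge $e$, from $q$ to $q'$, with the smallest $t_e$. On $(t_e,t')$ we have $Z_{q'}=A_e(n_e-n_e(t))\ne0$. This disables all other edges out of $q$, so they too are unused.

At time $t_e$ we still have $Z_q=z$. Thus $C_ez\ge0$, since otherwise $e$ would be disabled near $t_e$. At time $t'$ the only nonzero store is $Z_{q'}=A_ez\neq0$, and in particular $t'<t^*$.

Repeating this argument produces an infinite path that passes all tests. Hence $x\in X_p$.

**Part 2.** Let $x\in X_p$. First raise $(n_1,\dots,n_d)$ to $x$. Then follow the infinite path. If the current store holds $z$ and the next edge is $e$, raise $n_e$ by $z$ along a straight line. The source store remains a nonnegative multiple of $z$, so the guards hold throughout.

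These steps add at most $2\|\iota_1\|_1$ to the total count. They therefore fit in finite time, and all stores vanish in the limit. Finally, raise $n_\omega$ to $\kappa$. Normalizing the total count to 1 gives a flow whose endpoint $\nu$ has $\nu_\omega\ge1-\gamma/2$.

To obtain a run, schedule the $k$th execution of $b$ at the first time $t$ with $Tn_b(t)=k$, breaking ties arbitrarily. The guards of $b$ are nonnegative at $n(t)$. The counts of earlier executions differ from $Tn(t)$ by at most 1 in each coordinate. So this is an $L$-run with count vector $\lfloor T\nu\rfloor$. ∎

## C Proofs of Lemmas 3 and 4

We work in the units of $U$. In both lemmas, (1) ensures that all leaders after the first stage are monitors.

Fix a player and a stage $t\ge2$. Suppose the partner has played $n_b$ moves of kind $b$, whose signs sum to $y_b$, along with $k$ moves $*$ and $k'$ moves $\dagger$. Up to a term common to all monitors, the score of $(s,\tau)$ is

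$$S(s,\tau)=-\sum_{\ell\in\tau}\big(\ell(n)+\Lambda k\big)+\sum_b s_b\big(y_bD(\tau,b)+k/4\big),$$

with an error of at most $\rho=\eta t+Mk'$. Every leader is thus within $2\rho$ of maximizing $S$. We need two consequences.

**(a)** Comparing a leader with the monitor obtained by flipping $s_b$ gives $s_b(y_bD(\tau,b)+k/4)\ge-\rho$. As $D\ge1$, this implies $s_by_b\ge-\rho-k/4$. So if the partner now plays $(b,-s_b)$, the new value of $|y_b|$ is at most $\max\{|y_b|,\ \rho+k/4+1\}$.

**(b)** Adding a guard $\ell$ to $\tau$ changes $S$ by $-\ell(n)-\Lambda k+\xi$, where $|\xi|\le(L+|B|)\|y\|_\infty$. This holds because each $D(\tau,b)$ changes by at most $|\ell_b|+1$.

**Proof of Lemma 3.** Call a stage $t\ge2$ *clean* if both players play moves of the same kind and some leader $r$ of player 1 has $g(r,a^2_t)=0$. That kind must lie in $B$. Call a stage *faulty* if it is neither clean nor a pair of monitors, and let $E$ be the number of faulty stages.

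For $t\ge2$, add the two stochastic regret increments. Evaluating them with $U$ in place of $U'$, while keeping the same leaders, changes the sum by at most $4\eta$. The resulting sum is:

* 0 for two monitors;
* at least $-M+(M+1)=1$ for a monitor and a move;
* at least 2 for moves of different kinds;
* $g(\phi^1_t,a^2_t)+g(\phi^2_t,a^1_t)$ for moves of the same kind, which is nonnegative, and at least 1 unless the stage is clean.

The first stage contributes at least $-2H$, and the total is at most $2HR$. Hence $E=O(1+R+\eta T)$. Deleting the faulty stages proves part 1.

Now consider player 1's scores. We have $k,k'\le E$, so $\rho\le\eta T+ME$. In a clean stage (a) applies, and a faulty stage changes $y_b$ by at most 1. Thus $\|y\|_\infty=O(1+E+\eta T)$ at all times, proving part 3.

In a clean stage of kind $b$, some leader contains no guard of $b$. By (b), every $\ell\in\Gamma_b$ then satisfies

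$$\ell(n)\ge-\Lambda k-(L+|B|)\|y\|_\infty-2\rho .$$

Counting only earlier clean stages changes $\ell(n)$ by at most $LE$. This proves part 2. ∎

**Proof of Lemma 4.** At stage $t$, if $k<2\eta t+2$, both players play $*$. Otherwise let $b$ be the next instruction of the run. Each player then plays $(b,-s_b)$, where $s_b$ is the guess made by its partner's leaders.

This guess is well defined. If $\eta>0$, rational independence makes the leader unique. If $\eta=0$, then $k=2$ and $\rho=0$, so every leader has $s_b=+1$ exactly when $y_b\ge0$. The number $k_t$ of stages $(*,*)$ up to stage $t$ is at most $2\eta t+3$.

Whenever an instruction is played, $\rho=\eta t\le k/2-1$. By (a) and induction, $\|y\|_\infty\le k$ for both players. For $\ell\in\Gamma_b$ we have $\ell(n)\ge-L$. So by (b), adding $\ell$ to any $\tau$ changes $S$ by at most

$$L-\Lambda k+(L+|B|)k\ \le\ -2k\ <\ -2\rho .$$

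No leader therefore contains a guard of $b$, and every leader has bonus zero against the move played. Each player's regret increment is at most $2\eta-(4H+2)\eta=-4H\eta$.

A stage $(*,*)$ adds at most $H$. The regret after $t$ stages is thus at most

$$Hk_t-4H\eta(t-k_t)\le2Hk_t-4H\eta t\le6H .$$

Dividing by $H$ proves the lemma. ∎

## D Proof of Lemma 5

Let $V$ be a finite family of vectors in $\mathbb Z^J$ that has a strictly positive combination equal to zero. Let $\mathcal L$ be the lattice it generates. A *walk* starts anywhere in $\mathcal L$ and takes steps from $V$. The *label* of a step consists of the member of $V$ used and the signs ($-$, $0$ or $+$) of the coordinates before the step. The *record* of a walk is the vector listing its two endpoints and the number of steps with each label.

Norms below are $\ell_1$ norms, and implicit constants are computable from $V$. The negative of each member of $V$ is a sum of members of $V$. Expanding in a lattice basis, we see that any $z,z'\in\mathcal L$ are joined by a *connector* of $O(\|z-z'\|)$ steps.

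**Claim.** *For rational $\epsilon\in(0,1/4)$ one can compute $T_0$ with the following property. For every walk of length $T\ge T_0$ and every real $T'\ge T_0$, some walk has a record within $\epsilon T'$ of $T'/T$ times the original record.*

We call this *rescaling* the walk. It suffices to obtain error $O(\epsilon T')$. We use induction on $J$. For $J=0$, scale and round the number of steps of each type.

*Walks far from the origin.* Suppose a walk has length $l$, and has norm at least $\epsilon^2l/3$ outside its first and last $\epsilon l$ steps. We show that it can be rescaled to length $l'$ whenever $l,l'\ge T_1$, for a computable $T_1\ge6/\epsilon^2$.

Cut the middle part into pieces of lengths between $c\epsilon^2l$ and $2c\epsilon^2l$, for a small constant $c$. At the start of each piece, some coordinate has absolute value at least $\epsilon^2l/(3J)$, and so keeps its sign throughout the piece. Delete that coordinate, and rescale the piece by the factor $l'/l$ using the induction hypothesis.

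Let $\lambda$ be the scaled length of the piece. Lift the new piece to $\mathcal L$, starting within $O(\epsilon\lambda)$ of the scaled starting point. To do so, round the scaled point to $\mathcal L$ and correct its projection with a connector. For small $c$, the deleted coordinate has the correct sign throughout the lift. The label counts, and hence the final point, are then correct up to $O(\epsilon\lambda)$.

Join the lifted pieces to each other and to the rounded, scaled endpoints by connectors. The total error is $O(\epsilon l')$.

*General walks.* Let $z_0,\dots,z_T$ be the points of the walk, and put $\rho_t=(\|z_t\|+1)/\epsilon$. Examine the times in increasing order of $\rho_t$. Select $t$ if $[t-\rho_t,t+\rho_t]$ lies in $[0,T]$ and misses the intervals already selected. Cut the walk at the selected times.

Every $t$ is within $2\rho_t$ of a selected time, of $0$, or of $T$. So each resulting segment of length $l\ge T_1$ has norm at least $\epsilon^2l/2-1$ in its middle part, and the previous case applies to it. If no time was selected, we are done. Otherwise, note that a selected endpoint of a segment of length $l$ has norm at most $\epsilon l$.

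Consider a segment between two selected times. If it is longer than $T_1$, rescale it to length $T_1$. Then close it into a loop at the origin with connectors. The loop has length $O(T_1)$ and reproduces the segment's label frequencies up to $O(\epsilon)$.

The number of possible loops of this length has a computable bound. Repeating each a suitable number of times reproduces $T'/T$ times the label counts of all these segments. The error is $O(\epsilon T')$, plus a computably bounded rounding term that is at most $\epsilon T'$ for large $T_0$.

Finally, consider the first segment. If its length is at least $\epsilon T$, rescale it by $T'/T$ and connect its end to the origin. Otherwise $\|z_0\|=O(\epsilon T)$, and we use only a connector from the rounded, scaled starting point to the origin. Treat the last segment symmetrically. This proves the claim.

*Histories.* To each joint action, assign the vector of payoff differences, against the partner's action, between all pairs of each player's actions that are not strictly dominated. Clear denominators. Resettability gives a strictly positive combination of these vectors equal to zero.

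A history is now a walk from the origin. After the first stage, the label of a step determines the joint action and both sets of leaders. It therefore determines both regret increments.

Cut a sufficiently long $\epsilon$-admissible history into $\lceil1/\epsilon\rceil$ nearly equal pieces. Rescale them by a common factor to target lengths between $T_0$ and $2T_0$, with total $T'$. Join the results by connectors, starting from the origin.

The new history has computably bounded length, and its empirical distribution is within $O(\epsilon)$ of the original. Its regrets are $O(\epsilon T')$ at the ends of the pieces, and hence on every prefix. Histories too short for this procedure already have computably bounded length. ∎
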